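# Input Delay Compensation for Linear Switched Systems with Arbitrarily Different Controllable Modes: One Bit per Delay and the Forecast Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Average predictor feedbacks stabilize a linear switched system with long input delay and unknown future switching, provided that its modes are close to each other. We ask which knowledge about the switching makes this proviso unnecessary. For any class of switching signals with a positive minimum dwell time, we show that every plant with controllable modes can be stabilized, at any prescribed rate, if the class generates less than one bit of topological entropy per delay interval. The controller is a predictor feedback driven by a majority vote among candidate signals, and the constant of one bit is optimal. For closed, shift-invariant classes that switch on a unit clock, we introduce a combinatorial forecast horizon $H$. All delays can be compensated for all plants with controllable modes if and only if $H=\infty$. Otherwise, for a fixed number of modes, the supremum of such delays lies between $H$ and $(1+o(1))H\log_2H$. For two modes the lower bound is attained and the upper bound is asymptotically attained, so the compensable delay can exceed the forecast horizon by an unbounded factor. The upper bound covers all deterministic causal controllers, and its proof uses a plant of large dimension.

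## 1. Introduction

### 1.1. Motivation for Studying the Class of Switching Signals

A predictor feedback for a switched plant needs the values of the switching signal over the next delay interval. Katsanikakis and Bekiaris-Liberis [1] use the current mode for as long as a minimum dwell time guarantees it, and an average over the modes afterwards. They prove stability when the modes differ little. They regard this restriction as inherent, and propose to use further information about the switching in order to relax it.

Such information is often available. A traffic light or a pump may switch many times per delay interval while following a pattern with few unknowns. We therefore fix the class of switching signals and let the plant be arbitrary:

*For which classes of switching signals, and up to which delay, can every plant with controllable modes be stabilized?*

### 1.2. Literature Related to Switched Systems with Input Delay and to Prediction

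The designs in [2], [3] allow arbitrary switching, for nearby modes with a common Lyapunov function. When the switching is a known function of the state, an exact predictor exists [4]. Mean-square stabilizability under input delay has been characterized for a given plant with multiplicative noise [5] or Markov jumps [6]. For a given delay-free, discrete-time plant, [7] treats controllers with a preview of the modes, and [8] characterizes fixed-time stabilizability under arbitrary switching. All of these are conditions on the plant. Entropy appears in data-rate theorems such as [9], where it measures the instability of the plant. Here it is a property of the switching class alone.

We borrow several tools. The majority vote is the halving algorithm [10], [11], and our rank argument is modelled on the optimal algorithm of [11]. Prediction in zero-entropy subshifts is studied in [12], games on subshifts in [13], and forecasters that choose when to commit in [14]. Silencing the input for one delay interval is the act-and-wait idea [15]. The converse uses a standard dimension count for subrepresentations of generic quiver representations [16] and a potential of Erdős–Selfridge type [17].

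### 1.3. Contributions to Input Delay Compensation for Switched Systems

(i) Let the class have a positive minimum dwell time and an entropy of $h$ bits per unit time, and let $D$ be the delay. If $hD<1$, a majority predictor feedback stabilizes every plant with controllable modes. If $h=0$, it also compensates any delay for any uniformly exponentially stabilizing mode-dependent gains, without controllability (Theorem 1).

(ii) For closed, shift-invariant, clocked classes, we characterize those for which every delay can be compensated for every plant with controllable modes. For the others, we bound the compensable delay on both sides by the forecast horizon (Theorem 2).

(iii) We show that these bounds are sharp (Propositions 1 and 2). The example for the upper bound uses a mechanism different from prediction. The controller makes the state vanish just when an unpredictable switching can occur, so that the switching has no effect.

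To our knowledge, neither the question nor these results have appeared before.

### 1.4. Relation to the Average Predictor Designs [1]–[3]

The results in [1]–[3] restrict the differences among the modes. The dwell time bound $\ln\mu/\beta$ of [1, Lemma 6] is moreover at least $D$, because its constants satisfy $\mu\ge \mathrm e^D$ and $\beta\le1$. Theorem 1 restricts neither the differences nor the number of switchings per delay interval.

In exchange, it requires more knowledge of the class. The class of all signals with dwell times in a nondegenerate interval has infinite entropy, and Theorem 1 does not apply to it. Our controllers may also need much memory and have a large overshoot.

### 1.5. Organization

Section 2 contains the definitions and the control design. Section 3 states and proves the two theorems. Section 4 gives examples and establishes sharpness, and Section 5 lists open problems.

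## 2. Problem Formulation and Control Design

### 2.1. Switched Linear Systems with Input Delay

The plant is

$$\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),\tag{1}$$

with $X\in\mathbb R^n$, $U\in\mathbb R$, $D>0$, and initial data $X_0\in\mathbb R^n$, $U_0\in L^2[-D,0]$. The signal $\sigma:[0,\infty)\to\mathcal P=\{1,\dots,p\}$, $p\ge2$, belongs to a known nonempty class $\mathcal S$. The members of $\mathcal S$ are right-continuous and piecewise constant, with consecutive switchings at least $\tau_d>0$ apart. We write

$$\Omega(t)=|X(t)|+\|U\|_{L^2[t-D,t]}.$$

A *causal controller* is any map $(X_0,U_0,\sigma)\mapsto U\in L^2_{\rm loc}[0,\infty)$ such that, for the same initial data, signals that agree on $[0,t)$ produce inputs that agree almost everywhere on $[0,t)$. This includes all well-posed deterministic feedback laws, whether nonlinear, time-varying or adaptive. The controller *stabilizes at rate* $\xi>0$ if, for some $\rho$,

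$$\Omega(t)\le\rho\,\Omega(0)\,\mathrm e^{-\xi t},\qquad t\ge0,\tag{2}$$

for all initial data and all $\sigma\in\mathcal S$.

We call $D$ *compensable* for $\mathcal S$ if every plant (1) with controllable pairs $(A_i,B_i)$, of any dimension, has a stabilizing causal controller. Let $D^\star$ be the supremum of the compensable delays, or $0$ if there are none. Every delay below a compensable one is compensable, since the controller can postpone its own output.

### 2.2. Entropy and Forecast Horizon of a Switching Class

For an interval $I$, define the pseudometric

$$d_I(\sigma,\sigma')=\sup_t\ \operatorname{meas}\{s\in I\cap[t,t+1]:\sigma(s)\ne\sigma'(s)\}.$$

Let $N(T,\eta)$ be the least integer such that, for every $t_0\ge0$, some set of at most $N(T,\eta)$ members of $\mathcal S$ approximates all of $\mathcal S$ within $\eta$ in $d_{[t_0,t_0+T)}$. The *entropy* of $\mathcal S$ is

$$h=\sup_{\eta>0}\ \limsup_{T\to\infty}\frac{\log_2N(T,\eta)}{T}.\tag{3}$$

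A *clocked class* consists of the signals $\sigma(t)=s_{\lfloor t\rfloor}$ with $(s_j)_{j\ge0}\in\Sigma$. Here $\Sigma$ is a subshift, that is, a nonempty set of sequences in $\mathcal P$ that is closed in the product topology and invariant under deletion of the first letter. We call $[j,j+1)$ *slot* $j$. The *words* of $\Sigma$ are the finite prefixes of its members. For a clocked class, (3) is the usual entropy of $\Sigma$, namely the exponential growth rate, in base 2, of the number of words [18].

A *tree of gap* $g$ is a nonempty set of words of $\Sigma$, closed under taking prefixes, in which every word has at least two extensions by $g$ letters. The *forecast horizon* is

$$H=\min\{g\ge1:\ \Sigma\text{ has a tree of gap }g\},\qquad \min\emptyset=\infty.\tag{4}$$

Inside such a tree, any given forecast of the next $g$ letters can be made wrong. The tree contains at least $2^k$ words of length $kg$, so $H\ge1/h$.

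### 2.3. Predictor-Based Design via Majority Forecast

The design parameters are $L>D$, $\eta\in(0,1]$ and an integer $J\ge1$. Time is divided into *blocks* $I_k=[kL,(k+1)L)$, which are grouped into *epochs* of $J$ consecutive blocks. The forecast is formed as follows.

1. At the start of an epoch, load a list $\mathcal C$ of at most $N(JL,\eta)$ signals that approximate $\mathcal S$ within $\eta$ on that epoch.
2. At time $kL$, choose $\hat\sigma_k\in\mathcal S$ that maximizes the number of $\sigma'\in\mathcal C$ with $d_{I_k}(\sigma',\hat\sigma_k)\le\eta$.
3. At the end of $I_k$, delete from $\mathcal C$ every $\sigma'$ with $d_{I_k}(\sigma',\sigma)>\eta$.

On $[kL-D,(k+1)L-D]$, the predictor state is defined by

$$\frac{d\hat P_k}{d\theta}=A_{\hat\sigma_k(\theta+D)}\hat P_k+B_{\hat\sigma_k(\theta+D)}U(\theta),\qquad \hat P_k(kL-D)=X(kL).\tag{5}$$

We set $U=0$ during the last $D$ time units of each block. For $kL\le t<(k+1)L-D$ we use one of two laws. The first is

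$$U(t)=-\Gamma_k(t)^TW_k^{-1}\,\hat\Phi_k\big((k+1)L,kL+D\big)\hat P_k(kL),\tag{6}$$

where $\hat\Phi_k$ is the transition matrix of $A_{\hat\sigma_k(\cdot)}$ and

$$\Gamma_k(t)=\hat\Phi_k\big((k+1)L,t+D\big)B_{\hat\sigma_k(t+D)},\qquad W_k=\int_{kL}^{(k+1)L-D}\Gamma_k\Gamma_k^T\,dt.$$

It gives $\hat P_k((k+1)L-D)=0$. The second uses nominal gains $K_i$:

$$U(t)=K_{\hat\sigma_k(t+D)}\hat P_k(t).\tag{7}$$

Both laws are causal and are linear in the measured state and the past input.

## 3. Stability Analysis

### 3.1. Stability Under (6) and (7)

**Theorem 1.** *Let $\mathcal S$ have minimum dwell time $\tau_d>0$ and entropy $h$, and let $D>0$.*

*(a) Suppose that $hD<1$ and that all pairs $(A_i,B_i)$ are controllable. For every $\xi>0$ there are $L,\eta,J$ such that the controller with (6) stabilizes (1) at rate $\xi$. Hence $D^\star\ge1/h$.*

*(b) Suppose that $h=0$. Let the transition matrices of $\dot X=(A_\sigma+B_\sigma K_\sigma)X$ from $s$ to $t$ have norm at most $c_0\mathrm e^{-\beta(t-s)}$, with $\beta>0$, for all $\sigma\in\mathcal S$ and $t\ge s\ge0$. For every $\xi\in(0,\beta)$ there are $L,\eta,J$ such that the controller with (7) stabilizes (1) at rate $\xi$.*

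In (a), most forecasts may be wrong. The inequality $hD<1$ guarantees that a fixed fraction of them are accurate, however high the accuracy demanded. A wrong forecast costs a bounded factor, while an accurate one gains an arbitrarily large factor.

### 3.2. Limits of All Causal Controllers

**Theorem 2.** *Let $\mathcal S$ be a clocked class with forecast horizon $H$.*

*(a) If $D<H$ and all pairs $(A_i,B_i)$ are controllable, there is a causal controller that stabilizes (1) at every rate. It achieves $\Omega=0$ after a time independent of $\sigma$ and of the initial data.*

*(b) Let $H<\infty$, and let $r$ be a positive integer with*

$$2^r\ge6r(1+prH).\tag{8}$$

*For $D=rH$, there are a plant with controllable modes and a common input vector, initial data, and a constant $c_1>0$ with the following property. For every causal controller, some $\sigma\in\mathcal S$ gives $\Omega(kH)\ge c_12^k$ for all $k\ge0$.*

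*Consequently, $D^\star=\infty$ if and only if $H=\infty$. If $H<\infty$, then*

$$H\le D^\star\le H\big(\log_2(pH)+2\log_2\log_2(pH)+12\big).\tag{9}$$

Part (b) is the main difficulty. It is not enough to make every forecast wrong, because the controller can steer different switching histories to the same state. Section 4.3 shows that this really occurs and that it accounts for the logarithm in (9).

### 3.3. Proof of Theorem 1

Call block $k$ *missed* if $d_{I_k}(\hat\sigma_k,\sigma)>2\eta$. Lemma 1 counts the missed blocks, and Lemma 2 estimates the solution over one block.

**Lemma 1** (Number of missed blocks). *Each epoch contains at most $\log_2N(JL,\eta)$ missed blocks.*

*Proof.* We show that every miss halves the list. In a missed block, the members of $\mathcal C$ within $\eta$ of $\sigma$ and those within $\eta$ of $\hat\sigma_k$ form disjoint sets. The first set is no larger than the second, because $\sigma$ was a candidate in Step 2. Hence at most half of the list survives. The list never becomes empty, since one of its members is within $\eta$ of $\sigma$ on the whole epoch. ∎

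**Lemma 2** (Estimate over one block). *Use (6) with controllable modes, or use (7). There is $C\ge1$, independent of $\eta$, $J$, $k$ and $\sigma$, such that*

$$\Omega(t)\le C\,\Omega(kL),\qquad kL\le t\le(k+1)L.\tag{10}$$

*If block $k$ is not missed, then also*

$$\Omega((k+1)L)\le\big|\hat P_k((k+1)L-D)\big|+C\sqrt\eta\;\Omega(kL).\tag{11}$$

*Proof.* We first bound the input and then the prediction error. All transition matrices over intervals of length at most $L$ are uniformly bounded, as are their inverses. The interval $[kL+D,(k+1)L)$ contains a subinterval of length $\frac12\min\{\tau_d,L-D\}$ on which $\hat\sigma_k$ is constant. For controllable modes, the contribution of this subinterval bounds $W_k$ below by a fixed positive multiple of the identity.

Thus, under either law, $\|U\|_{L^2(I_k)}$ and $\sup|\hat P_k|$ are at most a constant times $\Omega(kL)$. Variation of constants gives (10).

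The error $\tilde X(t)=X(t)-\hat P_k(t-D)$ vanishes at $kL$ and satisfies, on $I_k$,

$$\dot{\tilde X}=A_\sigma\tilde X+(A_\sigma-A_{\hat\sigma_k})\hat P_k(t-D)+(B_\sigma-B_{\hat\sigma_k})U(t-D).$$

The forcing term has $L^2$ norm at most a constant times $\Omega(kL)$. If the block is not missed, it is supported on a set of measure at most $2\eta\lceil L\rceil$. By the Cauchy–Schwarz inequality, $|\tilde X((k+1)L)|\le C\sqrt\eta\,\Omega(kL)$ after enlarging $C$. Finally, $\Omega((k+1)L)=|X((k+1)L)|$, because the input vanishes during the last $D$ time units of the block. ∎

*Proof of Theorem 1.* By (10), it suffices to contract $\Omega$ by the factor $\mathrm e^{-\xi JL}$ over each epoch.

(a) Choose $L>D$ and $\phi$ with $hL<\phi<1$. Next choose $\eta$ with $C\eta^{(1-\phi)/2}\le\mathrm e^{-\xi L}$. By (3), there is $J$ with $\log_2N(JL,\eta)\le\phi J$. By Lemma 1, at least $(1-\phi)J$ blocks of each epoch are not missed. The first term on the right of (11) is zero, so the factor over an epoch is at most

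$$C^J\eta^{(1-\phi)J/2}\le\mathrm e^{-\xi JL}.$$

(b) By (5), $|\hat P_k(kL)|\le c'\Omega(kL)$ with $c'$ independent of $L$. Since $\hat\sigma_k\in\mathcal S$, the first term on the right of (11) is at most $c_0c'\mathrm e^{-\beta(L-D)}\Omega(kL)$. Choose $L$, and then $\eta$, so that both $c_0c'\mathrm e^{-\beta(L-D)}$ and $C\sqrt\eta$ are at most $\frac14\mathrm e^{-\xi L}$. The factor over an epoch is then at most

$$\big(\tfrac12\mathrm e^{-\xi L}\big)^J\big(2C\mathrm e^{\xi L}\big)^{\log_2N(JL,\eta)}.$$

Since $h=0$, the last exponent is $o(J)$, and any sufficiently large $J$ works. ∎

### 3.4. Proof of Theorem 2

Lemma 3 provides the forecaster for part (a). For part (b), Lemma 4 selects generic matrices and Lemma 5 realizes them in a plant (1). Lemma 6 shows that the input can create only few new linear dependencies among the possible future states. The destabilizing signal is then chosen to avoid these dependencies.

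**Lemma 3** (Forecaster construction). *Suppose that $\Sigma$ has no tree of gap $g$, where $g\ge0$. One can assign to every word a nonnegative integer rank and a guess of the next $g$ letters with the following property. Along any continuation in $\Sigma$, either the guess is correct or a word of smaller rank is reached within $g$ letters.*

*Proof.* We prune the set of words repeatedly. Say that an extension of a word *stays in* a set if all words met along it, including the last, belong to that set. Let $\mathcal W_0$ be the set of all words. Let $\mathcal W_{j+1}$ consist of those $w\in\mathcal W_j$ that have two different extensions by $g$ letters staying in $\mathcal W_j$.

A word has finitely many extensions by $g$ letters. Hence every word of $\mathcal W_\infty=\bigcap_j\mathcal W_j$ has two that stay in $\mathcal W_\infty$. Suppose that $w\in\mathcal W_\infty$, and take all finite continuations of $w$ that stay in $\mathcal W_\infty$, with $w$ removed. By shift invariance they are words, and they form a tree of gap $g$. This is excluded, so $\mathcal W_\infty=\emptyset$.

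Define the rank of $w$ as the largest $j$ with $w\in\mathcal W_j$. At most one extension of $w$ by $g$ letters stays in $\mathcal W_j$. Guess that extension if it exists, and any extension otherwise. ∎

For the next three lemmas, fix positive integers $H$ and $r\ge2$, and set

$$q=rH,\qquad l=q-H,\qquad\kappa=(2p)^q,\qquad n_0=pq\kappa^2+1.$$

**Lemma 4** (Generic matrices). *There are matrices $M_{i,j}\in\mathbb C^{n_0\times n_0}$, for $i\in\mathcal P$ and $j\in\mathbb Z$, that are $q$-periodic in $j$ and have the following properties.*

*(i) Let $j_0\in\mathbb Z$, and let $E_0,\dots,E_q\subset\mathbb C^{n_0}$ be subspaces of dimensions $e_j\le\kappa$ such that $M_{i,j_0+j}E_j\subset E_{j+1}$ for all $i$ and $0\le j<q$. Then*

$$\chi:=e_0+\sum_{j=0}^{q-1}(e_{j+1}-pe_j)\ge0.\tag{12}$$

*(ii) Each product $M_{i,q-1}\cdots M_{i,0}$ has $n_0$ distinct nonzero eigenvalues.*

*(iii) If $z$ is the first basis vector, the vectors $M_{w_{l-1},l-1}\cdots M_{w_0,0}\,z$, $w\in\mathcal P^l$, are linearly independent.*

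*Proof.* We show that each property holds on a nonempty Zariski open subset of $\mathbb C^{pqn_0^2}$. Finitely many such sets always intersect.

For (i), fix $j_0$ modulo $q$ and dimensions $e_j\le\kappa$ with $\chi\le-1$. There are finitely many such choices. The subspaces range over a product of Grassmannians of dimension $\sum_{j=0}^qe_j(n_0-e_j)$. For fixed subspaces, the inclusions impose $p\sum_{j=0}^{q-1}e_j(n_0-e_{j+1})$ linear conditions on the matrices. These conditions are independent, because each of the $pq$ matrices occurs in exactly one inclusion. The variety of compatible subspaces and matrices therefore has dimension at most

$$pqn_0^2+n_0\chi+pq\kappa^2<pqn_0^2.$$

Its projection to the space of matrices lies in a proper algebraic subset.

Properties (ii) and (iii) are Zariski open, so one example of each suffices. For (ii), use diagonal matrices. For (iii), assign distinct basis vectors to the strings of each length $j\le l$, with $z$ assigned to the empty string. This is possible since $n_0\ge p^q$. Let $M_{i,j}$ send the vector of each string $w$ of length $j$ to the vector of $wi$. ∎

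**Lemma 5** (Realization as a plant). *For every $\gamma\ge0$ there is a plant (1), with $D=q$, controllable modes and a common input vector, whose state space is $(\mathbb C^{n_0})^q\cong\mathbb R^{2qn_0}$ and which has the following property. If $x_j$ is component $j\bmod q$ of $\mathrm e^{-\gamma j}X(j)$, then along every clocked signal*

$$x_{j+1}=M_{s_j,j}\,x_j+v_{s_j,j},\tag{13}$$

*where the vectors $v_{1,j},\dots,v_{p,j}$ are determined by $U$ on $[j-q,j-q+1)$.*

*Proof.* We take logarithms of block-cyclic matrices. Define $\mathbf M_i$ by $(\mathbf M_iy)_{j+1}=M_{i,j}y_j$, with indices modulo $q$. Its eigenvalues are the $q$-th roots of those in Lemma 4(ii), so they are distinct and nonzero. Choose a complex matrix $A_i^0$ with $\mathrm e^{A_i^0}=\mathbf M_i$ whose eigenvalues all have positive imaginary part.

As a real operator, $A_i^0$ has these eigenvalues and their conjugates, all distinct. Thus $(A_i^0,B)$ is controllable for all real $B$ outside a proper algebraic set, and one $B$ serves every $i$. Set $A_i=A_i^0+\gamma I$ and $B_i=B$. Integrating (1) over slot $j$ gives (13), where $v_{i,j}$ is component $(j+1)\bmod q$ of

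$$\mathrm e^{-\gamma(j+1)}\int_0^1\mathrm e^{A_i(1-t)}B\,U(j+t-q)\,dt.\qquad∎$$

Now start (13) at a time $j_0$ from an arbitrary $x\in\mathbb C^{n_0}$, with arbitrary fixed vectors $v_{i,j}$. For a string $w$ over $\mathcal P$ of length at most $q$, let $x(w)$ be the state reached along $w$. For a set $Q$ of strings of equal length, let $\Xi_Q$ be the matrix with columns $x(w)$, $w\in Q$. Put

$$\operatorname{sv}(Q)=\min_{|f|=1}|\Xi_Qf|,\qquad\operatorname{sv}(\emptyset)=\infty.$$

Removing strings from $Q$ cannot decrease $\operatorname{sv}(Q)$.

**Lemma 6** (Bound on new dependencies). *Let $m=2(1+pq)$. There is $c>0$, depending only on $H$, $r$ and the matrices of Lemma 4, with the following property. Let $G\subset\mathcal P^l$ be nonempty, and let $G^+\subset\mathcal P^q$ consist of two extensions of each member of $G$. For all $j_0$, $x$ and $(v_{i,j})$, there is $G'\subset G^+$ with*

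$$|G^+\setminus G'|\le m,\qquad\operatorname{sv}(G')\ge c\operatorname{sv}(G).\tag{14}$$

*Proof.* From a sequence of counterexamples we construct limit subspaces, to which we apply (12).

There are finitely many choices of $G$, $G^+$ and $j_0\bmod q$. If the lemma fails, we may therefore fix them, and we relabel time so that $j_0=0$. After scaling, there is a sequence of data $(x,(v_{i,j}))$ along which

$$\operatorname{sv}(G)=1,\qquad\operatorname{sv}(G')\to0\ \text{ for all }G'\subset G^+\text{ with }|G^+\setminus G'|\le m.\tag{15}$$

The data need not be bounded. We suppress the index of the sequence.

*Step 1: limit ranges.* Pass to a subsequence along which, for every $Q$, the unitary factors of a singular value decomposition of $\Xi_Q$ converge and each singular value converges in $[0,\infty]$. Let $\mathcal R(Q)$ be the set of limits of convergent sequences $\Xi_Qf$, with $f$ a bounded sequence.

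The decomposition shows that $\mathcal R(Q)$ is spanned by the limits of the left singular vectors whose singular values do not tend to zero. In particular, passing to a further subsequence does not change it. By definition, $Q'\subset Q$ implies $\mathcal R(Q')\subset\mathcal R(Q)$.

Call $Q$ *robust* if $\lim\operatorname{sv}(Q)>0$. Every $Q$ has a robust subset with $d=\dim\mathcal R(Q)$ members. This is trivial for $d=0$. Otherwise, let $V$ be the matrix whose rows are the conjugate transposes of the first $d$ right singular vectors, and let $\varsigma_d$ be the $d$-th largest singular value. Then $|\Xi_Qf|\ge\varsigma_d|Vf|$ and $\lim\varsigma_d>0$. The limit of $V$ has rank $d$, and any $d$ independent columns of this limit index a robust subset.

*Step 2: deletions.* Set $G_l=G$, which is robust. For $l\le j<q$, let $Q_{j+1}$ consist of the one-letter extensions of members of $G_j$ that are prefixes of members of $G^+$. Choose a robust $G_{j+1}\subset Q_{j+1}$ with $\dim\mathcal R(Q_{j+1})$ members, and put

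$$\delta_j=|Q_{j+1}|-|G_{j+1}|.$$

Each deleted string is a prefix of at most two members of $G^+$. Hence the robust set $G_q$ omits at most $2\sum_j\delta_j$ members of $G^+$. To contradict (15), it remains to prove

$$\sum_{j=l}^{q-1}\delta_j\le1+pq.\tag{16}$$

*Step 3: subspaces up to time $l$.* For each term of the sequence, define

$$F_0=\operatorname{span}\{x\},\qquad F_{j+1}=\sum_{i}\big(M_{i,j}F_j+\operatorname{span}\{v_{i,j}\}\big),\quad0\le j<l.$$

Along a further subsequence, each $F_j$ has a constant dimension $e_j$ and converges to a subspace $E_j$. Then $M_{i,j}E_j\subset E_{j+1}$, and

$$e_0\le1,\qquad e_{j+1}\le pe_j+p,\quad0\le j<l.\tag{17}$$

Since $x(w)\in F_l$ for $w\in G$, we also have $\mathcal R(G_l)\subset E_l$.

*Step 4: subspaces after time $l$.* For $l\le j<q$, define

$$E_{j+1}=\mathcal R(Q_{j+1})+\sum_iM_{i,j}E_j,\qquad e_{j+1}=\dim E_{j+1}.$$

Then $\mathcal R(G_j)\subset E_j$ for all $j\ge l$. Let $G_j^i=\{w\in G_j:wi\in Q_{j+1}\}$. These sets are robust, and $\sum_i|G_j^i|=|Q_{j+1}|$.

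Consider the vectors $\sum_{w\in G_j^i}f_wx(w)$ with $\sum_wf_w=0$. Along a further subsequence, the subspace they form converges to a subspace $Y_{i,j}$ of dimension at least $|G_j^i|-1$. By robustness, every element of $Y_{i,j}$ is a limit of such vectors with bounded $f$. Hence $Y_{i,j}\subset\mathcal R(G_j)\subset E_j$. Because the coefficients sum to zero, the term $v_{i,j}$ cancels:

$$M_{i,j}\sum_wf_wx(w)=\sum_wf_wx(wi).$$

Therefore $M_{i,j}Y_{i,j}\subset\mathcal R(Q_{j+1})$. It follows that $M_{i,j}E_j$ adds at most $e_j-|G_j^i|+1$ dimensions to $\mathcal R(Q_{j+1})$, and so

$$e_{j+1}\le|G_{j+1}|+\sum_i\big(e_j-|G_j^i|+1\big)=pe_j+p-\delta_j.\tag{18}$$

By (17) and (18), $e_j\le(2p)^j\le\kappa$ for all $j$. Lemma 4(i) now gives $0\le\chi\le1+pq-\sum_j\delta_j$, which is (16). ∎

*Proof of Theorem 2(a).* Let $g=\lfloor D\rfloor<H$. There is no tree of gap $g$, so Lemma 3 applies.

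An *attempt* at an integer time $k$ proceeds as follows. The controller knows $s_0\dots s_k$, and the guess attached to this word gives a forecast of $\sigma$ on $[k,k+g+1)$. From the forecast, $X(k)$ and the past input, it predicts $X(k+D)$. During $[k,k+g+1-D)$, which has length in $(0,1]$, it issues the minimum-energy input that steers the predicted state to zero at time $k+g+1$. This input acts within a single slot, so it exists by controllability. Outside the attempts, $U=0$.

Make the first attempt at time $0$. After an attempt at time $k$, make the next at the first time in $\{k+1,\dots,k+g\}$ at which the rank of the observed word is smaller than at time $k$. If there is no such time, the guess was correct, and $\Omega(t)=0$ for $t\ge k+g+1$.

Let $R$ be the largest rank of a one-letter word. There are at most $R+1$ attempts, so $\Omega$ vanishes from time $(R+1)g+1$ on. Only finitely many words occur before that time, and for each of them the solution is a bounded linear function of the initial data. Hence (2) holds for every $\xi$, with a suitable $\rho$. ∎

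*Proof of Theorem 2(b).* Condition (8) forces $r\ge2$. Take $c$ from Lemma 6, and choose $\gamma\ge0$ with $c\,\mathrm e^{\gamma H}\ge2$. Use the plant of Lemma 5 with $X_0=(z,0,\dots,0)$ and $U_0=0$, and fix a causal controller.

From a tree of gap $H$, extract a binary tree whose *nodes* of level $k$ are words of length $kH$, each with exactly two children. Since $\Sigma$ is closed, every infinite branch belongs to $\Sigma$. By causality, a node of level $k$ determines $x_{kH}$, $\Omega(kH)$ and all $v_{i,j}$ with $j<kH+q$. The closed-loop states at its descendants, down to level $k+r$, thus have the form considered in Lemma 6 with $j_0=kH$. We apply the notation $\operatorname{sv}$ to these states.

We construct a branch $\omega_0,\omega_1,\dots$, starting at the root, and *mark* some nodes on the way. Initially no node is marked, and stage $k$ marks only nodes of level $k+r$. At the beginning of stage $k$, let $\mathcal G_k$ be the set of descendants of $\omega_k$ at level $k+r-1$ that are unmarked and have no marked ancestor. With $\theta=2r/(r+1)$, let

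$$\Pi_k=\sum_\nu\theta^{-(\operatorname{level}(\nu)-k)},$$

where $\nu$ ranges over the marked nodes at or below $\omega_k$. We maintain

$$\Pi_k<1,\qquad\operatorname{sv}(\mathcal G_k)\ge c^k\operatorname{sv}(\mathcal G_0).\tag{19}$$

This holds for $k=0$, and $\operatorname{sv}(\mathcal G_0)>0$ by Lemma 4(iii) and $U_0=0$.

Assume (19) up to stage $k$. None of $\omega_0,\dots,\omega_k$ is marked, since a marked $\omega_j$ would give $\Pi_j\ge1$. A marked node $\nu$ below $\omega_k$ excludes the fraction $2^{-(\operatorname{level}(\nu)-k)}$ of the descendants at level $k+r-1$. As $\theta<2$, these fractions sum to at most $\Pi_k<1$. Hence $\mathcal G_k\ne\emptyset$.

Apply Lemma 6 to $\mathcal G_k$ and its children, and mark the at most $m$ children that are omitted. This adds at most $m\theta^{-r}$ to the sum defining $\Pi_k$. Let $\omega_{k+1}$ be a child of $\omega_k$ whose subtree carries at most half of the new sum. Since $\theta^r\ge2^r/3$, condition (8) gives $m\theta^{-r}\le1/r$. Therefore

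$$\Pi_{k+1}\le\frac\theta2\big(\Pi_k+m\theta^{-r}\big)<\frac r{r+1}\Big(1+\frac1r\Big)=1.$$

Moreover, $\mathcal G_{k+1}$ is a subset of the set retained in Lemma 6, so $\operatorname{sv}(\mathcal G_{k+1})\ge c\operatorname{sv}(\mathcal G_k)$. This proves (19) for all $k$.

At any node of the nonempty set $\mathcal G_k$, the plant state satisfies

$$|X(kH+l)|\ge\mathrm e^{\gamma kH}c^k\operatorname{sv}(\mathcal G_0)\ge2^k\operatorname{sv}(\mathcal G_0).$$

Since $l<D$, variation of constants gives $|X(kH+l)|\le C'\Omega(kH)$, where $C'$ depends only on the plant and $D$. The value $\Omega(kH)$ is determined by $\omega_k$. Along the branch $(\omega_k)$ we thus have $\Omega(kH)\ge2^k\operatorname{sv}(\mathcal G_0)/C'$, as claimed.

It remains to derive (9). Put $y=\log_2(pH)\ge1$ and $r=\lceil y+2\log_2y+11\rceil$. Then $r\le15y$, and

$$2^r\ge2048\,pHy^2\ge9pHr^2\ge6r(1+prH).$$

Thus $rH$ is not compensable, and neither is any larger delay. Together with part (a), this proves (9) and the stated equivalence. ∎

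## 4. Examples and Sharpness of the Bounds

### 4.1. Classes That Switch Many Times per Delay Interval

Consider all periodic two-mode signals whose on and off durations are unknown real numbers in $[\tau_d,\bar\tau_d]$, with unknown phase. Changing these three parameters by $\delta$ moves the switchings in a window of length $T$ by $O(\delta(1+T))$. Hence $N(T,\eta)$ grows polynomially in $T$, and $h=0$. Both parts of Theorem 1 apply for every delay.

Suppose instead that, at each multiple of $T_0$, one of $b\ge2$ known schedules of duration $T_0$ is selected without notice. Then $h\le(\log_2b)/T_0$. Every $D<T_0/\log_2b$ is compensable, however many switchings the schedules contain.

### 4.2. Optimality of One Bit per Delay

**Proposition 1.** *For every integer $g\ge1$ there is a two-mode clocked class with $1/h=H=D^\star=g$, for which the delay $D=g$ is not compensable.*

*Proof.* Take the two-letter sequences that are constant on each interval $[kg,(k+1)g)$, together with their shifts. Counting words gives $h=1/g$. The prefixes of the unshifted sequences form a tree of gap $g$, so $H=g$.

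Consider $\dot X=X+B_\sigma U(t-g)$ with $B_1=1$ and $B_2=-1$. Along an unshifted sequence,

$$X((k+1)g)=\mathrm e^gX(kg)+B_{\sigma(kg)}v_k,$$

where $v_k$ is determined by $\sigma$ on $[0,kg)$. One of the two values of $\sigma(kg)$ gives $|X((k+1)g)|\ge\mathrm e^g|X(kg)|$. So $D=g$ is not compensable, and $D^\star=g$ by Theorem 2(a). ∎

### 4.3. Compensation Beyond the Forecast Horizon

**Proposition 2.** *There is a sequence of two-mode clocked classes along which $H\to\infty$ and $D^\star/(H\log_2H)\to1$.*

*Proof.* We let the position of each unpredictable switching encode the recent past.

*The class.* Fix an integer $\ell\ge2$, and divide time into *frames* of $F=\ell2^{\ell+1}$ slots, numbered $0,\dots,F-1$ within each frame. Frame $k$ carries a free bit $b_k$. Let $a_k\in\{0,\dots,2^\ell-1\}$ be the number with binary digits $b_{k-\ell},\dots,b_{k-1}$. The modes in frame $k$ are as follows.

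- Slots $0$ and $1$ have mode 2. They form the *marker*.
- Slot $3+2a_k$ has mode 2 if $b_k=1$, and mode 1 otherwise.
- All other slots have mode 1.

Let $\Sigma$ consist of all tails of the two-sided sequences obtained in this way. It is a subshift. If the phase and the past bits are fixed, the slots that carry consecutive bits are less than $F+2^{\ell+1}$ apart. Hence

$$H\le F(1+1/\ell).\tag{20}$$

*The controller.* We show that $D=\ell F$ is compensable. Two consecutive slots of mode 2 occur only in a marker, so the controller can locate the frames. Give the number $0$ to the first frame that starts at a nonnegative time, and let $T_k$ be the start of frame $k$. The input that acts in frame $k$ is issued during frame $k-\ell$. It is zero except as specified below.

Let $2\ell\le k<3\ell$. At time $T_{k-\ell}$ the controller knows the state, the past input and the bits $b_0,\dots,b_{k-\ell-1}$. Given these bits, each hypothesis $a_k=a$ determines the signal from $T_{k-\ell}$ to the end of slot $2+2a$ of frame $k$. That slot always has mode 1. For $a=0,\dots,2^\ell-1$ in turn, choose the input acting in slot $2+2a$ as the minimum-energy input that brings the state to zero at the end of that slot under hypothesis $a$. The inputs already chosen are taken into account in this computation.

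One of the hypotheses is true. The actual state is therefore zero at the start of slot $3+2a_k$. No input acts during that slot, so the state stays zero there for either value of $b_k$. Thus, for the inputs actually applied, the trajectory in frame $k$ is the same as if mode 1 were active everywhere outside the marker.

At time $T_{2\ell}$, all inputs acting on $[T_{2\ell},T_{3\ell})$ have been issued. By the preceding observation, the controller can compute $X(T_{3\ell})=X(T_{2\ell}+D)$ exactly, without knowing the $\ell$ bits in between. It steers this state to zero during the first slot of frame $3\ell$, whose mode is 2. As in the proof of Theorem 2(a), $\Omega$ vanishes after a bounded time and (2) holds.

*Conclusion.* We have $D^\star\ge\ell F$, so $H\to\infty$ as $\ell\to\infty$ by (9). By (20), $H\log_2H\le(1+o(1))\ell F$. The upper bound in (9) completes the proof. ∎

### 4.4. Whether Zero Entropy Is Necessary for Compensating Every Delay

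**Proposition 3.** *(a) Let $\Sigma$ consist of the label sequences of the infinite walks in a finite directed graph, in which the edges leaving each vertex have distinct labels. Then $D^\star=\infty$ if and only if $h=0$.*

*(b) There are clocked classes with $D^\star=\infty$ whose entropy is arbitrarily close to $\log_2p$.*

*Proof.* (a) If no vertex lies on two different simple cycles, the number of walks grows at most polynomially. Then $h=0$, and $D^\star=\infty$ by Theorem 1. Otherwise, traversing two such cycles in the two possible orders gives closed walks of equal length with different labels. The prefixes of their concatenations form a tree of finite gap. Then $h\ge1/H>0$, and $D^\star<\infty$ by Theorem 2.

(b) Fix $k_0\ge1$. Let $\Sigma$ consist of the sequences in which, for every $k\ge k_0$, any $2^{k+1}$ consecutive letters contain a run of $k$ ones. This subshift contains every sequence with $s_j=1$ whenever $j\bmod2^k\ge2^k-k$ for some $k\ge k_0$. Hence

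$$h\ge\Big(1-\sum_{k\ge k_0}k2^{-k}\Big)\log_2p,$$

and the right side tends to $\log_2p$ as $k_0\to\infty$. In a tree of gap $g$, one could always extend by $g$ letters that are not all ones. This would produce a member of $\Sigma$ without a run of $2g$ ones, which is impossible. So $H=\infty$, and $D^\star=\infty$ by Theorem 2. ∎

## 5. Conclusions and Future Work

For plants with controllable modes and switching with a positive minimum dwell time, the modes need not be close when the switching class generates less than one bit per delay interval. For clocked classes, the forecast horizon decides whether all delays are compensable. It determines $D^\star$ up to a logarithmic factor, which cannot be removed.

Three questions remain open. First, the plant in Theorem 2(b) has dimension exponential in the delay, and we do not know whether a fixed dimension suffices. Second, for classes that do not switch on a clock, we have a sharp sufficient condition but no characterization. Third, the bounds on gains and overshoot in our proofs are not optimized, and it would be useful to know the best performance attainable as $hD$ approaches one.
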